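# Exact Penalty Functions on Long Time Intervals: Abnormal Extremals and Structural Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation can be removed from an optimal control problem by adding to the cost $\lambda$ times the $L^2$ norm of its residual. We study how the least $\lambda$ that is exact for all 1-Lipschitz integrands depends on the horizon $T$. For a time-periodic $C^1$ control system on a closed connected manifold, with compact control set, Lipschitz dependence on the control and free endpoints, there are only three possibilities. The parameter is of order $\sqrt T$, of order $T$, or at least $((T-1)/3)^{3/2}$ for every $T>1$. The last case occurs exactly when there is a bounded abnormal extremal, and the first two are distinguished by chain controllability. A similar alternative holds for prescribed initial states in a strictly invariant ball. For a $C^1$ vector field on a closed connected manifold with at least one nonperiodic orbit, and time-independent integrands, the parameter is of order $\sqrt T$ if the field is structurally stable and at least $(T/3)^{3/2}$ otherwise.

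**Key words:** Optimal control, Exact penalization, Least penalty parameter, Abnormal extremals, Structural stability.

**Mathematics Subject Classification (2020):** 49K15, 49K40, 37C20.

## 1. Introduction

Dem'yanov, Giannessi and Karelin [1] proposed to treat a differential equation as an equality constraint and to penalize the $L^2$ norm of its residual. Verifiable conditions for the global exactness of this penalty were given by Dolgopolik and Fominyh [2]. Both papers fix the interval $[0,T]$ and invert a Volterra operator, which in general gives a penalty parameter exponentially large in $T$. The value of the method on long intervals depends on whether such growth really occurs.

The closest results for long intervals concern systems without control. Su and Thieullen [3] showed that, near a locally maximal hyperbolic set, an $L^1$ penalty with a fixed parameter is exact up to an additive error independent of $T$. Lipschitz shadowing, which is an error bound in the uniform norm, is equivalent to structural stability [4, 5]. Tikhomirov [6] obtained structural stability of $C^2$ diffeomorphisms from certain Hölder estimates on finite intervals.

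Here we give necessary and sufficient conditions for slow growth of the least exact penalty parameter, taken in the worst case over 1-Lipschitz integrands. Section 2 estimates this parameter from above and below by means of abnormal extremals. Section 3 treats time-periodic nonlinear control systems with a compact state space, and shows that the growth has gaps: with free endpoints, no rate strictly between $T^{1/2}$ and $T$, or between $T$ and $T^{3/2}$, is possible. Section 4 treats an autonomous system on a closed manifold, with the initial state as the unknown parameter and a time-independent integrand. If some orbit is not periodic, the rate $\sqrt T$ characterizes structural stability. Equilibria are allowed. The constants in the lower bounds of order $T^{3/2}$ are absolute, so a single horizon at which the parameter is small controls all long horizons.

## 2. Control systems and their abnormal extremals

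Let $M$ be a smooth compact connected Riemannian manifold without boundary, $\dim M\ge1$, and let $U$ be a compact metric space. Both distances are denoted by $d$, and $D:=\operatorname{diam}M+\operatorname{diam}U$. Consider the system

$$\dot x=f(x,u,t),\qquad u\in U. \tag{1}$$

We assume that $f$ is 1-periodic in $t$ and differentiable in $x$, and that $f$ and $\partial f/\partial x$ are continuous and uniformly Lipschitz in $u$. No convexity is assumed, and $U$ may be a point.

A *pair* $(x,u)$ consists of a curve $x\in H^1([0,T];M)$ and a measurable control. Put

$$r:=\dot x-f(x,u,t),\qquad \varphi(x,u):=\Big[\int_0^T|r|^2dt\Big]^{1/2},\qquad \mathcal I(x,u):=\int_0^TF(x,u,t)\,dt. \tag{2}$$

The pairs with $\varphi=0$ are called *trajectories* and form the set $\Omega_T$. Both endpoints are free. An integrand $F$ is *admissible* if it is bounded, measurable in $t$, and

$$|F(x,u,t)-F(x',u',t)|\le d(x,x')+d(u,u').$$

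Let $\lambda(T)$ be the least $\lambda\ge0$ such that

$$\inf_{\Omega_T}\mathcal I\le \mathcal I(x,u)+\lambda\varphi(x,u) \tag{3}$$

for all pairs and all admissible $F$. It is finite by Gronwall's inequality. For $\lambda>\lambda(T)$, the unconstrained function $\mathcal I+\lambda\varphi$ has the same infimum and the same minimizers as $\mathcal I$ on $\Omega_T$. For $\lambda<\lambda(T)$ the infima differ for some $F$.

A *relaxed control* is a measurable family of probability measures $\mu_t$ on $U$. We use the maximum principle for relaxed problems and the following standard facts [7]. Relaxed controls form a weakly sequentially compact set. Their weak convergence implies $C^1$ convergence of the flows, uniformly on bounded time intervals. If $\mu_t$ is concentrated on a closed set $\Gamma(t)$ depending measurably on $t$, then $\mu$ is a weak limit of ordinary controls with $u(t)\in\Gamma(t)$.

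An *abnormal extremal* is a triple $(x,\mu,\xi)$, where $\xi(t)\neq0$ is a covector at $x(t)$, such that, in local coordinates,

$$\dot x=\int f\,d\mu_t,\qquad \dot\xi=-\Big(\int\frac{\partial f}{\partial x}\,d\mu_t\Big)^*\xi, \tag{4}$$

and, for almost all $t$, the measure $\mu_t$ is concentrated on

$$\Gamma(t):=\operatorname*{Argmax}_{u\in U}\ \langle\xi(t),f(x(t),u,t)\rangle. \tag{5}$$

It is *bounded* if $\sup|\xi|<\infty$.

An *$\eta$-chain of length* $k\ge1$ is a sequence $x_0,\dots,x_k$ in which each $x_{i+1}$ is at distance less than $\eta$ from the endpoint of a trajectory on $[0,1]$ starting at $x_i$. We shall use two conditions.

**(N)** There is no bounded abnormal extremal defined on all of $\mathbb R$.

**(C)** For every $\eta>0$, any point of $M$ is joined to any other by an $\eta$-chain (chain controllability).

LEMMA 1. *If* (N) *holds, there exist $\delta,K>0$ such that*

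$$\inf_{\Omega_T}\mathcal I\le\mathcal I(x,u)+K\int_0^T|r|\,dt \tag{6}$$

*for all $T$, all admissible $F$, and all pairs with $|r|\le\delta$ almost everywhere.*

*Proof.* Both sides of (6) are continuous in $F$ for the norm $\int\sup_{x,u}|F|\,dt$. By smoothing, we may therefore assume that $F$ and $\partial F/\partial x$ are continuous, that $|\partial F/\partial x|\le2$, and that $F(\cdot,\cdot,t)$ has oscillation at most $D$.

Embed $M$ isometrically in a Euclidean space, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. Consider the problem, with free endpoints,

$$\int_0^T\Big(\int F\,d\mu_t+K|w|\Big)dt\to\min,\qquad \dot x=\int f\,d\mu_t+\Pi_xw,\qquad |w|\le\delta. \tag{7}$$

It has a solution by compactness and convexity. The maximum principle gives a covector $p$ with $p(0)=p(T)=0$ and

$$\dot p=-\Big(\int\frac{\partial f}{\partial x}\,d\mu_t+\frac{\partial(\Pi_xw)}{\partial x}\Big)^*p+\int\frac{\partial F}{\partial x}\,d\mu_t. \tag{8}$$

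Moreover, $\mu_t$ is concentrated on the maximizers of $\langle p,f\rangle-F$, and $w(t)$ maximizes $\langle p,\Pi_xw\rangle-K|w|$.

If $\max|p|<K$, then $w=0$. The value of (7) is then the cost of a relaxed trajectory, which is at least $\inf_{\Omega_T}\mathcal I$. This gives (6).

Suppose that the lemma is false. Taking $\delta=1/j$ and $K=j$, we obtain solutions of problems (7) on intervals $[0,T_j]$ with

$$m_j:=\max|p_j|=|p_j(t_j)|\ge j.$$

By (8), $\big|\frac{d}{dt}|p_j|\big|\le L|p_j|+2$ with $L$ independent of $j$. Since $p_j$ vanishes at both ends, $t_j\to\infty$ and $T_j-t_j\to\infty$.

Shift time by the integer part of $t_j$ and put $\xi_j=p_j/m_j$. Along a subsequence, $(x_j,\xi_j)$ converges locally uniformly on $\mathbb R$ and the relaxed controls converge weakly. The limit satisfies (4) and $\max|\xi|=1$. The maximum condition gives

$$0\le\max_u\langle\xi_j,f(x_j,u,t)\rangle-\int\langle\xi_j,f(x_j,u,t)\rangle\,d\mu^j_t\le D/m_j .$$

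Integrating in $t$ and passing to the limit, we obtain (5). This contradicts (N). □

LEMMA 2. *There is $C_0$ with the following property. Let $(\tilde x,u)$ be a trajectory on $[a,b]$, where $1\le b-a\le2$. Any points $y_a,y_b$ are joined on $[a,b]$ by a curve $y$ such that*

$$d(y,\tilde x)+|\dot y-f(y,u,t)|\le C_0\big[d(y_a,\tilde x(a))+d(y_b,\tilde x(b))\big].$$

*Proof.* Let $\Phi_t$ be the flow of (1) with the control $u$, starting at time $a$. The maps $\Phi_t^{\pm1}$ are uniformly Lipschitz. Take $y(t)=\Phi_t(z(t))$, where $z$ is a shortest geodesic from $y_a$ to $\Phi_b^{-1}(y_b)$. The residual of $y$ is $D\Phi_t\,\dot z$. □

For $T\ge1$, divide $[0,T]$ into *cells* $[k,k+1]$, the last cell being $[\lfloor T\rfloor-1,T]$. Let $(x,u)$ be a pair and let $\rho=\int|r|\,dt$ over a cell. On that cell, $x$ is within $O(\rho)$ of the trajectory with the same initial point and control. By Lemma 2 it can be replaced by a curve with the same endpoints, within $O(\rho)$ of $x$, whose residual is pointwise $O(\rho)$.

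Thus Lemma 1 yields constants $\delta_0,K_1>0$ with the following property. Call a cell *bad* if $\rho>\delta_0$. Then

$$\inf_{\Omega_T}\mathcal I\le\mathcal I(x,u)+K_1\int_0^T|r|\,dt\qquad\text{for every pair without bad cells.} \tag{9}$$

LEMMA 3. *If* (C) *holds, then for each $\eta>0$ there is $N$ such that any two points are joined by $\eta$-chains of every length $k\ge N$.*

*Proof.* Being joined by an $\eta$-chain of given length is an open condition on the two endpoints. Fix $z$, and let $q$ be the greatest common divisor of the lengths of chains from $z$ to itself.

All chains from $z$ to a point $y$ have the same length modulo $q$. This residue is locally constant in $y$, hence constant. It also increases by one at each step of a chain, so $q=1$. Thus there are chains from $z$ to itself of all large lengths. By compactness, all points are joined to $z$ and from $z$ by chains of bounded length. □

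We now turn to lower estimates. For a positive continuous function $h$ and three consecutive intervals $J_-,J_0,J_+$, put

$$\Lambda(h):=\|h\|_{L^2(J_0)}\,\min\Big\{\int_{J_-}\frac{dt}{h},\ \int_{J_+}\frac{dt}{h}\Big\}. \tag{10}$$

LEMMA 4. *For every abnormal extremal $(x,\mu,\xi)$ on $[0,T]$ and any three consecutive subintervals of $[0,T]$, one has $\lambda(T)\ge\Lambda(|\xi|)$.*

*Proof.* Write $h=|\xi|$ and $H=\|h\|_{L^2(J_0)}$, and identify vectors with covectors. All $o(\cdot)$ terms refer to $\varepsilon\downarrow0$ and are uniform in $t$.

Choose ordinary controls $u_\varepsilon(t)\in\Gamma(t)$ converging weakly to $\mu$. Let $\Phi^\varepsilon_t$ and $\Phi_t$ be the flows of $u_\varepsilon$ and $\mu$. Define

$$y_\varepsilon(t)=\Phi^\varepsilon_t\big(\exp_{x(0)}(\varepsilon v(t))\big),\qquad v(0)=0,\qquad \dot v=1_{J_0}\,\big(D\Phi_t(x(0))\big)^{-1}\xi(t). \tag{11}$$

The residual of $(y_\varepsilon,u_\varepsilon)$ is $\varepsilon(1_{J_0}\xi+o(1))$, so $\varphi(y_\varepsilon,u_\varepsilon)=\varepsilon H+o(\varepsilon)$.

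Apply (3) to the integrand $F(y,u,t)=d(y,y_\varepsilon(t))+d(u,u_\varepsilon(t))$. We obtain trajectories $(\tilde x_\varepsilon,\tilde u_\varepsilon)$ such that

$$\int_0^T\big[d(\tilde x_\varepsilon,y_\varepsilon)+d(\tilde u_\varepsilon,u_\varepsilon)\big]dt\le\lambda(T)\,\varepsilon H+o(\varepsilon). \tag{12}$$

The curves are uniformly Lipschitz, so $\tilde x_\varepsilon\to x$ uniformly.

Take a smooth function $g$ with $dg(x(0))=\xi(0)$, and put $V_\varepsilon(t,\cdot)=g\circ(\Phi_t^\varepsilon)^{-1}$. Then $d_xV_\varepsilon(t,y)\to\xi(t)$ as $\varepsilon\to0$ and $y\to x(t)$, uniformly in $t$. Since $V_\varepsilon$ is constant along trajectories with the control $u_\varepsilon$,

$$\frac{d}{dt}V_\varepsilon(t,y_\varepsilon)=\varepsilon\big(1_{J_0}h^2+o(1)\big),$$

$$\frac{d}{dt}V_\varepsilon(t,\tilde x_\varepsilon)=\big\langle d_xV_\varepsilon,\ f(\tilde x_\varepsilon,\tilde u_\varepsilon,t)-f(\tilde x_\varepsilon,u_\varepsilon,t)\big\rangle\le o(1)\,d(\tilde u_\varepsilon,u_\varepsilon).$$

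To see the last inequality, note that the scalar product is nonpositive at $(x(t),\xi(t))$ by (5), while $f(\cdot,\tilde u_\varepsilon,t)-f(\cdot,u_\varepsilon,t)$ has $C^1$ norm $O(d(\tilde u_\varepsilon,u_\varepsilon))$.

Put $\Delta(t)=V_\varepsilon(t,y_\varepsilon)-V_\varepsilon(t,\tilde x_\varepsilon)$, so that $|\Delta|\le(h+o(1))\,d(y_\varepsilon,\tilde x_\varepsilon)$. Let $m$ be the minimum in (10), and let $[a,b]=J_-\cup J_0\cup J_+$. Define

$$\chi(t)=\min\Big\{m,\ \int_a^t\frac{ds}{h},\ \int_t^b\frac{ds}{h}\Big\}\quad\text{on }[a,b],$$

and $\chi=0$ elsewhere. Then $\chi\ge0$, $\chi=m$ on $J_0$, and $|\dot\chi|\le1/h$. Using (12) on both sides, we get

$$\varepsilon mH^2-o(\varepsilon)\le\int_0^T\chi\dot\Delta\,dt=-\int_0^T\dot\chi\Delta\,dt\le\lambda(T)\,\varepsilon H+o(\varepsilon). \tag{13}$$

Hence $\lambda(T)\ge mH$. □

LEMMA 5. *Let $h$ be positive, continuous and bounded on $\mathbb R$. For any $\ell>0$ and $\theta\in(0,1)$ there are three consecutive intervals of length $\ell$ for which $\Lambda(h)\ge\theta\ell^{3/2}$.*

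*Proof.* Choose $J_0$ so that $S:=\int_{J_0}h$ is at least $\theta$ times the supremum of $\int_Jh$ over intervals $J$ of length $\ell$. By the Cauchy–Schwarz inequality,

$$\|h\|_{L^2(J_0)}\ge \frac{S}{\sqrt\ell},\qquad \int_{J_\pm}\frac{dt}{h}\ge\frac{\ell^2}{\int_{J_\pm}h}\ge\frac{\theta\ell^2}{S}.$$

Multiply the two estimates. □

## 3. Optimal control problems: the case of a time-dependent integrand

We write $\lambda(T)\asymp T^\alpha$ if $\lambda(T)/T^\alpha$ lies between two positive constants for all large $T$.

THEOREM 1. *Under the assumptions of Section 2, the following alternative holds.*

(a) *If* (N) *and* (C) *hold, then $\lambda(T)\asymp\sqrt T$.*

(b) *If* (N) *holds and* (C) *fails, then $\lambda(T)\asymp T$.*

(c) *If* (N) *fails, then $\lambda(T)\ge\big((T-1)/3\big)^{3/2}$ for every $T>1$.*

*In particular, if the inequality in* (c) *is violated for one $T>1$, then* (N) *holds and $\lambda(T)=O(T)$.*

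*Proof.* Suppose that (N) fails. Apply Lemma 5 to $|\xi|$ with $\ell=(T-1)/3$. After an integer shift of time, the three intervals lie in $[0,T]$. Lemma 4 gives (c) as $\theta\uparrow1$. From now on, assume (N).

*Upper estimate in* (b). If $\varphi\le\delta_0/\sqrt2$, there are no bad cells, and (9) gives (3) with $\lambda=K_1\sqrt T$. Otherwise,

$$\inf_{\Omega_T}\mathcal I\le\mathcal I(x,u)+DT\le\mathcal I(x,u)+\sqrt2\,D\delta_0^{-1}\,T\varphi(x,u).$$

*Upper estimate in* (a). Take $N$ from Lemma 3 with $\eta=\delta_0/C_0$. Given a pair, let $E$ be the union of its bad cells and of the $N$ cells following each of them, as far as these exist. Then

$$|E|\le(N+2)\,\delta_0^{-1}\int_0^T|r|\,dt.$$

A component of $E$ that meets neither $0$ nor $T$ has integer endpoints and length at least $N$. On it, Lemmas 3 and 2 provide a pair with the same endpoints and $|r|\le\delta_0$. On a component containing $0$ or $T$, use a trajectory matching the other endpoint, if there is one to match.

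The modified pair has no bad cells. By (9),

$$\inf_{\Omega_T}\mathcal I\le\mathcal I(x,u)+K_1\int_0^T|r|\,dt+(D+K_1\delta_0)|E|.$$

Since $\int_0^T|r|\,dt\le\sqrt T\varphi$, we get $\lambda(T)=O(\sqrt T)$.

*Lower estimate in* (a). Let $y$ run back and forth along a short minimizing geodesic with constant speed greater than $4\max|f|$. Take $F=d(x,y(t))$. During each passage, a trajectory moves by less than a quarter of the length of the geodesic. Its cost during that passage is therefore bounded below by a positive constant. Thus $\inf_{\Omega_T}\mathcal I\ge cT$ for large $T$, whereas $y$ has zero cost and $\varphi=O(\sqrt T)$.

*Lower estimate in* (b). For some $\eta$, the set $W$ of points reached by $\eta$-chains from a certain point is not all of $M$. Let $W'$ be the set of endpoints of trajectories on $[0,1]$ starting in $W$. Then $W'\subset W$ and $d(W',M\setminus W)\ge\eta$.

Put $n=\lfloor T/2\rfloor$. On $[0,n]$, let $y$ be a trajectory starting in $W'$, so that $y(k)\in W'$ for integers $k\le n$. On $[n+1,T]$, let $y$ be a trajectory with $y(\lfloor T\rfloor)\notin W$, so that $y(k)\notin W$ for integers $k>n$. Join the two parts by a shortest geodesic. Then $\varphi=O(1)$.

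Consider any trajectory $\tilde x$. If $\tilde x(k)\notin W$ for all $k\le n$, then $d(\tilde x(k),y(k))\ge\eta$ for these $k$. Otherwise $\tilde x(k)\in W'$ for all $k>n$, and the same inequality holds for those $k$. Both curves have bounded speed, so $\int d(\tilde x,y)\,dt\ge cT$ for large $T$. The integrand $F=d(x,y(t))$ gives $\lambda(T)\ge c'T$. □

In [1] the initial state is prescribed. To cover this situation, let $M$ now be a closed ball in $\mathbb R^n$ centred at the origin. Let $f$ be defined on $\mathbb R^n\times U\times\mathbb R$, with the same periodicity and regularity as before and with compact support in $x$. Assume that

$$\langle f(x,u,t),x\rangle<0\qquad\text{for }x\in\partial M. \tag{14}$$

Only curves in $M$ are considered. Define $\lambda^0(T)$ as $\lambda(T)$ was defined, but take the infimum in (3) over trajectories with the same initial state as the pair $(x,u)$.

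THEOREM 2. *Under these assumptions, if no bounded abnormal extremal in $M$ is defined on $[0,\infty)$, then $\lambda^0(T)\asymp\sqrt T$. Otherwise $\lambda^0(T)\ge\big((T-1)/2\big)^{3/2}$ for every $T>1$.*

*Proof.* By (14), a curve starting in $M$ with uniformly small residual stays in $M$. Hence no state constraint arises in (7) or (11).

Assume that there is no such extremal. Repeat the proof of Lemma 1 on $[k,T]$, where $k$ is an integer, with $x(k)$ fixed. Only the condition $p(T)=0$ remains. It still gives $T_j-t_j\to\infty$, and the limit is a bounded abnormal extremal on $[0,\infty)$. Thus (6) holds with a prescribed initial state.

Let $v_k(y)$ be the infimum of the cost over trajectories on $[k,T]$ starting at $y$. Given such a trajectory $\tilde x$ and a point $y'\in M$ close to $y$, apply (6) to the curve

$$\tilde x(t)+\max\{k+1-t,0\}\,(y'-y).$$

We obtain $v_k(y')\le v_k(y)+K_2|y'-y|$, with $K_2$ independent of $k$, $T$ and $F$. As $M$ is convex, $v_k$ is $K_2$-Lipschitz on $M$.

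Now compare any pair, on a cell $[k,k']$, with the trajectory having the same initial point and control. This gives

$$v_k(x(k))\le\int_k^{k'}F(x,u,t)\,dt+v_{k'}(x(k'))+K_3\int_k^{k'}|r|\,dt,$$

where $v_T=0$. Summing over the cells, we get $\lambda^0(T)\le K_3\sqrt T$. The lower estimate of order $\sqrt T$ is proved as in Theorem 1(a).

Suppose next that a bounded extremal on $[0,\infty)$ exists. Choose $J_0,J_+\subset[0,\infty)$ of length $\ell=(T-1)/2$ as in Lemma 5, and shift them into $[0,T]$ by an integer. In the proof of Lemma 4 we now have $\Delta(0)=0$. We may therefore omit $J_-$ and take $\chi$ equal to $m=\int_{J_+}dt/h$ to the left of $J_+$. Then (13) gives $\lambda^0(T)\ge\theta\ell^{3/2}$ for every $\theta<1$. □

## 4. Parametric optimization problems: the case of an autonomous system

Let $M$ again be compact, connected and without boundary. Let $X$ be a $C^1$ vector field on $M$ with flow $\Phi_t$. We regard the initial state $A\in M$ as the unknown parameter and minimize

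$$\mathcal I(A)=\int_0^TF(\Phi_t(A))\,dt, \tag{15}$$

where, as in [1], the integrand does not depend on time. Let $\lambda_a(T)$ be the least $\lambda$ for which (3) holds, with $f=X$, for all 1-Lipschitz functions $F:M\to\mathbb R$.

This case does not follow from Theorem 1, because the integrand used in Lemma 4 is no longer available. Abnormal extremals are now the nonzero solutions of the adjoint equation, and $\langle\xi,X\rangle$ is constant along them. The relevant condition is the following.

**(N₀)** No nonzero solution of the adjoint equation with $\langle\xi,X\rangle=0$ is bounded on $\mathbb R$.

We use two known theorems. A $C^1$ vector field is $C^1$ structurally stable if and only if it satisfies Axiom A and the strong transversality condition [8, 9]. A field having a $C^1$ neighbourhood of Kupka–Smale fields is structurally stable [10, 11]. Recall that a field is Kupka–Smale if its equilibria and closed orbits are hyperbolic and their stable and unstable manifolds meet transversally.

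LEMMA 6. *Condition* (N₀) *holds if and only if $X$ is structurally stable.*

*Proof.* Suppose that $X$ satisfies Axiom A and strong transversality. Then $T_xM$ is spanned by $X(x)$ and by vectors that tend to zero under $D\Phi_t$ as $t\to+\infty$ or as $t\to-\infty$. The pairing of such a vector with $\xi$ is constant in time. Hence a bounded $\xi$ annihilating $X$ annihilates all of $T_xM$.

Conversely, (N₀) is a $C^1$ open condition. Indeed, suppose that it fails for fields $X_j\to X$. Normalize the bounded solutions by $\sup|\xi_j|=1$, and shift time so that $|\xi_j(0)|\ge1/2$. A subsequence converges to a solution violating (N₀) for $X$.

It remains to see that (N₀) implies the Kupka–Smale property. A nonhyperbolic equilibrium or closed orbit carries a bounded nonzero adjoint solution annihilating $X$. At a nontransversal intersection of a stable and an unstable manifold, take a nonzero covector annihilating both tangent spaces. It annihilates $X$, and its orbit decays exponentially in both time directions. Both situations are excluded by (N₀). □

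LEMMA 7. *If* (N₀) *holds, then $\lambda_a(T)=O(\sqrt T)$.*

*Proof.* Problem (7) is now autonomous, so its maximized Hamiltonian

$$\langle p,X\rangle-F+\delta\max\{|p|-K,0\}$$

is constant. Since $p(0)=0$, it equals $-F(x(0))$. Hence $|\langle p,X\rangle|\le D+\delta|p|$. The limit constructed in Lemma 1 therefore satisfies $\langle\xi,X\rangle=0$. Consequently (6) and (9) hold under (N₀) for time-independent integrands.

Let $m(T)$ be the minimum of (15). It is superadditive, so $m(T)/T$ converges to its supremum. Subtracting this number from $F$, we may assume that

$$m(T)\le0,\qquad m(T)/T\to0,\qquad |F|\le D.$$

We claim that $m(T)\ge-C_1$, where $C_1$ is independent of $T$ and $F$. Partition $M$ into finitely many sets, say $q$, of diameter at most $\delta/C_0$. Suppose that a trajectory $x$ visits the same set at integer times $i<j$. By Lemma 2, modify it on $[j-1,j]$ so that it closes up, with displacement and residual at most $\delta$. Repeat this loop $k$ times and apply (6):

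$$m\big(k(j-i)\big)\le k\Big(\int_i^jF(x)\,dt+(1+K)\delta\Big).$$

Dividing by $k$ and letting $k\to\infty$, we get $\int_i^jF(x)\,dt\ge-(1+K)\delta$.

Now start at time $0$, go to the last integer time at which $x$ lies in the current set, advance by one unit, and repeat. No set is used twice. This divides $[0,T]$ into at most $q$ intervals of the above kind and at most $q$ intervals of length at most one. The claim follows.

A curve without bad cells is covered by (9). If a curve has $b\ge1$ bad cells, their removal leaves at most $b+1$ intervals to which (9) applies. Hence

$$\int_0^TF(x)\,dt+K_1\int_0^T|r|\,dt\ge-(b+1)C_1-2Db\ge m(T)-\frac{2(C_1+D)}{\delta_0}\int_0^T|r|\,dt.$$

Finally, $\int_0^T|r|\,dt\le\sqrt T\varphi$. □

Let $P_T$ be the set of equilibria and of periodic points with period at most $T$. Equivalently,

$$P_T=\{y:\ \Phi_\tau(y)=y\ \text{ for some }\tau\in[T/2,T]\}.$$

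This set is closed and invariant.

LEMMA 8. *Let $x$ be a trajectory with $x(0)\notin P_T$, and let $\xi\ne0$ be an adjoint solution along $x$ with $\langle\xi,X\rangle=0$. Then $\lambda_a(T)\ge\Lambda(|\xi|)$ for any three consecutive subintervals of $[0,T]$.*

*Proof.* The trajectory is injective on a slightly larger interval than $[0,T]$. Hence the arc $x([0,T])$ lies in a flow box. Since $\langle\xi,X\rangle=0$, this box carries a $C^1$ first integral $G$ with $dG(x(t))=\xi(t)$.

Use the notation of Lemma 4, and define $y_\varepsilon$ by (11) with $\Phi^\varepsilon=\Phi$. Then

$$\frac{d}{dt}G(y_\varepsilon)=\varepsilon\big(1_{J_0}h^2+o(1)\big). \tag{16}$$

Take $F_\varepsilon(y)=d\big(y,y_\varepsilon([0,T])\big)$. By (3), there are trajectories $\tilde x_\varepsilon$ with

$$\int_0^TF_\varepsilon(\tilde x_\varepsilon)\,dt\le\lambda_a(T)\,\varepsilon H+o(\varepsilon).$$

Every limit of these is a trajectory of duration $T$ contained in the arc, so it is $x$ itself. Thus $\tilde x_\varepsilon\to x$ uniformly, and $G(\tilde x_\varepsilon)$ is constant in $t$.

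Let $y_\varepsilon(s)$ be a point of the curve $y_\varepsilon$ nearest to $\tilde x_\varepsilon(t)$. By injectivity, $s-t=o(1)$. By (16), $G(y_\varepsilon(s))-G(y_\varepsilon(t))=o(\varepsilon)$. Therefore $\Delta=G(y_\varepsilon)-G(\tilde x_\varepsilon)$ satisfies

$$|\Delta|\le(h+o(1))\,F_\varepsilon(\tilde x_\varepsilon)+o(\varepsilon).$$

The computation (13) now applies unchanged. □

THEOREM 3. *Let $X$ be a $C^1$ vector field on a compact connected manifold without boundary. Assume that at least one orbit is neither an equilibrium nor closed.*

(a) *If $X$ is structurally stable, then $\lambda_a(T)\asymp\sqrt T$.*

(b) *Otherwise, $\lambda_a(T)\ge(T/3)^{3/2}$ for every $T>0$.*

*Proof.* The upper estimate in (a) follows from Lemmas 6 and 7. For the lower one, take $y$ with $X(y)\ne0$ and put $F=d(\cdot,y)$. By compactness, the cost of a trajectory on a unit interval is bounded below by a positive constant. The constant curve $y$ has zero cost and $\varphi=|X(y)|\sqrt T$.

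To prove (b), suppose that $\lambda_a(T)<(T/3)^{3/2}$ for some $T$. By Lemma 6 it suffices to establish (N₀). Write $P=P_T$; by assumption, $P\neq M$.

Let $Z$ be the closure, in the set of nonzero covectors, of the covectors that are based outside $P$ and annihilate $X$. This set is invariant under the adjoint flow. The inequality of Lemma 8 extends to $Z$ by continuity. Lemma 5 with $\ell=T/3$ then shows that

$$\text{no covector in }Z\text{ has a bounded orbit.} \tag{17}$$

We claim that every $\sigma\in\partial P$ is a hyperbolic equilibrium or lies on a hyperbolic closed orbit.

If $X(\sigma)\ne0$, all nonzero covectors at $\sigma$ annihilating $X$ belong to $Z$. By (17), the linearized return map has no eigenvalue of modulus one.

Now let $X(\sigma)=0$, and put $B=DX(\sigma)$. Let $e$ be any limit of $X(y)/|X(y)|$ as $y\to\sigma$, $y\notin P$. Every nonzero covector at $\sigma$ annihilating $e$ belongs to $Z$. Suppose that $B$ has an eigenvalue on the imaginary axis. There are three cases.

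*Case 1: $B$ has a nonzero imaginary eigenvalue.* The covectors with bounded orbits contain a two-dimensional subspace. A nonzero element of it annihilates $e$, contrary to (17).

*Case 2: zero is the only imaginary eigenvalue, and $B\neq0$.* Choose $w$ with $Bw\ne0$. The points $\exp_\sigma(\varepsilon w)$ lie outside $P$ for small $\varepsilon>0$. Otherwise, linearization would give $e^{\tau B}w=w$ for some $\tau\in[T/2,T]$, which in this case forces $Bw=0$. We may thus take $e=Bw/|Bw|$. A nonzero covector with $B^*\xi=0$ annihilates $e$ and has a constant orbit, contrary to (17).

*Case 3: $B=0$.* Let $y\to\sigma$ with $\varepsilon:=|X(y)|>0$. Apply (3) to $F=d(\cdot,y)$ and the constant curve $y$. We obtain a trajectory $\tilde x$ with

$$\int_0^Td(\tilde x,y)\,dt\le\lambda_a(T)\,\varepsilon\sqrt T.$$

By Gronwall's inequality, it stays within $O(\varepsilon)$ of $y$. In normal coordinates at $\sigma$, its velocity is therefore $X(y)+o(\varepsilon)$. Hence the integral is at least $\varepsilon T^2/4-o(\varepsilon)$. This gives $\lambda_a(T)\ge T^{3/2}/4>(T/3)^{3/2}$, a contradiction. The claim is proved.

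A hyperbolic equilibrium or closed orbit is isolated in $P$. Indeed, a nearby point of $P$ has its entire orbit nearby, and so belongs to it. Thus $\partial P$ is open in $P$, and the interior of $P$ is both open and closed in $M$. Since $M$ is connected and $P\ne M$, this interior is empty.

Consequently, $P$ consists of hyperbolic equilibria and hyperbolic closed orbits. These carry no solution violating (N₀). Outside $P$, such solutions are excluded by (17). This completes the proof. □

*Remark 1.* All cases of Theorem 1 occur on the circle $\mathbb R/\mathbb Z$. Let $0<a<1/2$.

The equation $\dot x=a\sin2\pi x$ belongs to case (b). Its equilibria are hyperbolic, and along the other orbits $|\xi|$ is proportional to $1/|\dot x|$, so (N) holds. Its sink prevents (C).

The system

$$\dot x=(1-u)\,a\sin2\pi x+u\big(1+a\sin2\pi(x-t)\big),\qquad u\in[0,1],$$

belongs to case (a). Every speed in $[a,1-a]$ is always available, which gives (C). Its abnormal extremals have $u\equiv0$ or $u\equiv1$, and so reduce to the preceding equation in a fixed or rotating frame.

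The system $f=0$ belongs to case (c) and has $\lambda(T)\le T^{3/2}$. Likewise, an irrational linear flow on a flat torus has $\lambda_a(T)\le T^{3/2}$. Thus the exponent $3/2$ in Theorems 1 and 3 is sharp.

*Remark 2.* Exponential growth does occur. Suppose that an abnormal extremal satisfies $|\xi(t)|\le Ce^{-\gamma|t|}$ on $\mathbb R$, with $\gamma>0$. Taking $J_0=[0,1]$ and $|J_\pm|=(T-2)/2$ in Lemma 4 gives $\lambda(T)\ge ce^{\gamma T/2}$ for large $T$. Lemma 8 gives the same bound for $\lambda_a$ if $\langle\xi,X\rangle=0$ and the orbit is not periodic.

This applies to every nontransversal intersection of the invariant manifolds of hyperbolic equilibria or closed orbits. It also applies to a field containing a geometric Lorenz attractor. On the one-dimensional unstable separatrix of the equilibrium, take $\xi$ annihilating $X$ and the stable bundle. It decays backward by hyperbolicity of the equilibrium. It decays forward because area in the centre-unstable bundle expands exponentially while $|X|$ stays bounded.

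*Remark 3.* Some of the tools have well-known predecessors. The use of compactness to turn the absence of bounded solutions into uniform estimates goes back to Sacker and Sell [12]. For diffeomorphisms, the analogue of Lemma 6 is Mañé's characterization [13]. Necessity proofs based on linearizing an error bound appear in [4–6]. Lemma 3 adapts the chain mixing argument for maps [14], and the decomposition into loops in Lemma 7 is used in [3].

*Remark 4.* The theorems concern the worst case over integrands, and in Theorem 2 also over initial states. A particular problem may admit a smaller parameter. We have not classified problems with additional unknown constants in the right-hand side of (1). Theorem 3 leaves out flows all of whose orbits are closed or stationary. Some such exclusion is necessary, since $X=0$ has $\lambda_a(T)=0$.
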